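# Convergence-Zone Episodic Memory: Approaching the Shannon Limit for Independent and Random-Walk Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

An episodic memory must store each experience in one presentation and recover it from a fragment. With binary Hebbian synapses and threshold retrieval, the classical benchmark is $\ln 2\approx0.69$ bits per synapse, for uncorrelated patterns. This paper shows that a convergence-zone memory can come arbitrarily close to the Shannon limit of one bit of source entropy per synapse. Binding units are recruited by windows of an episode that already excite them, weights change only from 0 to 1, and the usual threshold recall is applied progressively. The results are asymptotic in the feature map size $f$, with a binding layer polynomial in $f$ and a number of maps that is superlogarithmic but subpolynomial. For independent, uniform features, the limit is approached at every fixed connectivity. It is also approached for correlated episodes generated by random walks on unknown regular graphs of known, polynomially large degree. This second case uses a sufficiently small constant connectivity, Hebbian links between adjacent maps, and a binding layer much larger than one map. In both cases, with a small index layer added, each episode is retrieved exactly, with high probability, from any given set of logarithmically many correct features.

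## 1 Introduction

Episodic memory records an experience as it happens and later restores it from a small part. Damasio (1989) proposed that the parts remain in the perceptual cortices and are tied together by convergence zones. Moll and Miikkulainen (1997) turned this proposal into a network of feature maps and a binding layer, joined by binary weights, and showed that it can hold more episodes than it has units. They left three matters open: the analysis of sparse connectivity, the capacity under progressive recall, and the storage of correlated features.

Behind these lies one question: how many episodes can a given number of synapses hold? With $S$ binary synapses and episodes of entropy $H$ bits, information theory puts the ceiling at about $S/H$. The associative net reaches a fraction $\ln2$ of the corresponding ceiling for uncorrelated patterns (Willshaw et al. 1969; Palm 1980). Correlations raise the ceiling, but they usually lower the capacity of Hebbian memories (Lansner et al. 2026).

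This paper shows that one-shot learning, irreversible weights, and threshold retrieval need not cost any fixed fraction of the ceiling. The model rests on three ideas: (1) an episode recruits binding units that already respond to it, so that few weights have to change; (2) the units bind overlapping windows of the episode, which get shorter as the memory fills; and (3) recall moves along the episode, using retrieved features as new cues.

For large networks in the range specified in section 3, the analysis shows the following.

1. For independent, uniform features, $(1-\varepsilon)S/H$ episodes can be stored, for any $\varepsilon>0$ and at any fixed connectivity.
2. The same holds for random walks on unknown regular graphs of known polynomial degree. Here the connectivity is a small constant, adjacent maps are linked, and the binding layer is much larger than one map. Correlation then increases capacity by the full factor that entropy allows.
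3. With a small index layer, logarithmically many correct features in any given positions suffice as a cue.
4. No memory with $S$ binary weights stores more than $(1+o(1))S/H$ such episodes, whatever its learning and retrieval procedures.

## 2 Outline of the Model

There are $t$ feature maps of $f$ units each, and $n$ binding units. An episode $x=(x_1,\dots,x_t)$ activates unit $x_k$ in map $k$. Each feature unit is connected to each binding unit independently with probability $r\in(0,1]$, before any episode is seen. The connections are bidirectional and their weights start at 0. All of them count as synapses, so the expected number of synapses is $S=rntf$.

**Storage.** Four global parameters $\sigma,\ell,\theta,\eta$ follow a fixed schedule. When an episode is presented, each binding unit $j$ takes three steps, using its own independent coins.

First, each position $k$ is assigned a state. It is *missing* if $j$ is not connected to $x_k$. It is *excited* if the connection has weight 1 and transmits, which a connection of weight 1 does with probability $\min(1,\sigma rf/w_{jk})$. Here $w_{jk}$ is the total weight from map $k$ to $j$. Otherwise the position is *silent*. Positions $k\le0$ and $k>t$ supply independent background noise with the *nominal law*
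$$\mathrm P(\text{missing})=1-r,\qquad \mathrm P(\text{excited})=r\sigma,\qquad \mathrm P(\text{silent})=r(1-\sigma).$$

Second, a *window* of $\ell$ consecutive positions *qualifies* if none of its positions is missing and at least $\theta$ are excited. Each qualifying window *recruits* $j$ independently with probability $\eta$.

Third, the weights between $j$ and the active features in each recruiting window are set to 1. A connection whose weight changes from 0 to 1 is said to *switch*.

**Retrieval.** One step is the simple recall of Moll and Miikkulainen. The features in $c$ consecutive maps are activated, and the binding units that have weight 1 to all of them become active. In a map adjacent to the cue, the unit with the most input from the active binding units is retrieved. Transmission is deterministic during retrieval. In *progressive recall*, the cue interval is shifted by one map and the step is repeated, in both directions, until the episode is complete.

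The winner of each step is taken from a *candidate list* of at most $D$ units. The list may depend on the cue and the stored episodes, but not on the wiring or coins of the binding layer. It must contain the correct unit when the cue is correct. With $D=f$ the list is the whole map. Section 5.2 shows how shorter lists are learned.

## 3 Probabilistic Formulation

The episodes $x^1,\dots,x^p$ are independent and identically distributed. Fix $\alpha\in(0,1)$ and write $d=f^\alpha$. Three assumptions are made throughout.

**(A1)** Each $x_k$ is uniform on its map.

**(A2)** Given the features in any interval of maps, each value in an adjacent map has probability at most $1/d$.

**(A3)** As $f\to\infty$, $r$ is fixed, $d\le D\le f$, $f^\alpha\le n\le f^{1/\alpha}$, $t=f^{o(1)}$, and $t/\ln f\to\infty$.

The schedule depends on an integer $K\ge1$ and a small $\beta>0$. Implicit constants may depend on $\alpha,r,K,\beta$. Let
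$$L=\ln\frac2r,\qquad c=\Big\lceil\frac{\ln n}{L}\Big\rceil,\qquad m=\frac{(1+\beta)\ln D}{L}.\tag{1}$$
Storage proceeds in phases $i=0,\dots,K-1$. In phase $i$, let $\sigma=\sigma_i=i/(2K)$ and $\kappa=2\sigma\ln2+(1-2\sigma)\ln\frac{1-2\sigma}{1-\sigma}$. Then
$$\ln2-\kappa=(1-2\sigma)\ln\frac{1-\sigma}{1/2-\sigma}>0,\tag{2}$$
and $\beta$ is taken smaller than this quantity in every phase. With $B_\ell$ denoting a binomial variable with parameters $\ell$ and $\sigma$, set
$$\ell=\Big\lfloor\frac{\ln n}{\ln(1/r)+\kappa+\beta}\Big\rfloor,\quad\theta=\lceil2\sigma\ell\rceil,\quad\rho=\frac{m}{(\ell-c)n},\quad\eta=\frac{\rho}{r^\ell\,\mathrm P(B_\ell\ge\theta)}.\tag{3}$$
If all states were independent and nominal, a window would recruit a unit with probability $\rho$.

The numbers $c$, $m$, $\ell$, and $\ell-c$ are all $\Theta(\ln f)$, so $\rho=\Theta(1/n)$. Stirling's formula gives $\mathrm P(B_\ell\ge\theta)=e^{-\kappa\ell+o(\ell)}$. Hence $\eta=e^{-\beta\ell+o(\ell)}=f^{-\Omega(1)}$. Let $\ell_*$ be the largest window length in any phase.

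Define $h$ as $1/f$ times the probability that some window containing a given position recruits the unit, when that position is silent and the others are independent and nominal. This is the nominal probability that a connection of weight 0 switches. Since $\ell\eta\to0$,
$$h=(1+o(1))\,\frac{\ell\eta}{f}\,r^{\ell-1}\,\mathrm P(B_{\ell-1}\ge\theta).\tag{4}$$
Let $h_\tau$ be its value during episode $\tau$, and let $s_\tau=1-\prod_{v\le\tau}(1-h_v)$ be the nominal density of ones. Phase $i\ge1$ begins as soon as this density reaches $\sigma_i+1/\ln f$. Storage ends at the largest $p$ with $s_p\le1/2$, so $\sum_{\tau\le p}h_\tau<1$. The whole schedule is deterministic and does not depend on the episodes.

## 4 Lower Bound for Memory Capacity

**Theorem 1.** *For all $\alpha,\varepsilon\in(0,1)$ there are $K$, $\beta$, and $r_0>0$ with the following property. Assume (A1)–(A3), and assume either that the features are independent or that $r\le r_0$. Then for large $f$ the memory stores*
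$$p\ge(1-\varepsilon)\frac{S}{t\log_2D}$$
*episodes. With candidate lists of size at most $D$, progressive recall retrieves any given one of them exactly, from any given $c$ consecutive features, with probability $1-f^{-\Omega(1)}$.*

The proof has four steps: counting the episodes, controlling the weights of one binding unit, controlling the dependencies between units, and bounding the retrieval error.

### 4.1 Number of episodes stored

Beyond $\theta$, successive probabilities of $B_\ell$ fall by a factor of at least 2. Therefore
$$(1-\sigma)\mathrm P(B_{\ell-1}\ge\theta)=\mathrm E\big[(1-B_\ell/\ell)\,\mathbf 1_{B_\ell\ge\theta}\big]=(1-2\sigma+o(1))\,\mathrm P(B_\ell\ge\theta).$$
Also $(\ell-c)/\ell\to(\ln2-\kappa-\beta)/L$. Equations 1, 3, and 4 now give
$$h=(1+o(1))\,\frac{(1+\beta)\ln D}{rnf}\cdot\frac{1-2\sigma}{(1-\sigma)(\ln2-\kappa-\beta)}.$$
Phase $i$ contains $(1+o(1))\,h^{-1}\ln\frac{1-\sigma_i}{1-\sigma_{i+1}}$ episodes, where $\sigma_K=1/2$. By equation 2, as first $f\to\infty$ and then $\beta\to0$, the ratio $pt\log_2D/S$ tends to
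$$R_K=\sum_{i=0}^{K-1}(1-\sigma_i)\,\ln\frac{1-\sigma_i}{1-\sigma_{i+1}}\;\log_2\frac{1-\sigma_i}{1/2-\sigma_i}.$$
The inequality $\ln y\ge1-1/y$ yields
$$R_K\ge\frac1{2K}\sum_{i=0}^{K-1}\log_2\frac{2K-i}{K-i}=\frac1{2K}\log_2\binom{2K}{K}\ge1-\frac{\log_2(2K+1)}{2K}.\tag{5}$$
A large $K$ and a small $\beta$ therefore give the value of $p$ in Theorem 1. Fix them, and put $r_0=\exp(-540K/\alpha^2)$.

With one phase, recruitment ignores the weights, and $R_1=\ln2$ is the classical value. With two and five phases, $R_2\approx0.77$ and $R_5\approx0.86$.

### 4.2 Weights of a binding unit

Let $\mathcal N_k$ consist of the uniform law on map $k$ and all conditional laws of $x_k$ given the features in an adjacent interval of at most $2\ell_*$ maps. Over all $k$, there are $e^{O(\ln^2f)}$ such laws.

Fix a binding unit. For $\nu\in\mathcal N_k$, let $A_\nu$ be the $\nu$-mass of the feature units connected to it. Let $U_\nu(\tau)$ be the mass of those connected with weight 0 after $\tau$ episodes. Put $\delta_0=d^{-1/3}$. The unit is *$\delta$-regular* at time $\tau$ if, for all $k$ and $\nu$,
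$$|A_\nu-r|\le r(1-r)\delta_0\qquad\text{and}\qquad\Big|\frac{U_\nu(\tau)}{r(1-s_\tau)}-1\Big|\le\delta.$$
*Regular* means $d^{-1/5}$-regular. Let $\chi=0$ if the features are independent and $\chi=1$ otherwise.

**Lemma 1.** *Suppose that a unit is $\delta$-regular at time $\tau-1$, where $\delta_0\le\delta\le d^{-1/5}$. Put $\xi=9K(\delta_0+\chi\delta)$. Given the past, the following hold in episode $\tau$.*

*(a) The transmission probabilities are 0 in phase 0, and at most $(1+9K\delta)\sigma/s_{\tau-1}<1$ in later phases.*

*(b) If $x_k$ has a law in $\mathcal N_k$, each state of position $k$ has its nominal probability up to a factor $1\pm\xi$.*

*(c) Each window recruits the unit with probability $(1\pm4\ell_*\xi)\rho$, and each connection of weight 0 switches with probability $(1\pm4\ell_*\xi)h_\tau$.*

*Proof.* In phase 0 no position is excited, and (a) and (b) follow from the bound on $A_\nu$. In later phases, $s=s_{\tau-1}\ge\sigma+1/\ln f\ge1/(2K)$. The connections of weight 1 then have mass $A_\nu-U_\nu=rs(1\pm4K\delta)$. For uniform $\nu$ this mass is $w_{jk}/f$, which proves (a).

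The probability of excitation is $r\sigma$ times the ratio of this mass under $\nu$ to its value under the uniform law. The ratio is $1\pm9K\chi\delta$, because for independent features $\nu$ is itself uniform. The position is missing with probability $1-A_\nu=(1-r)(1\pm\delta_0)$. Subtraction gives the silent case of (b).

For (c), start from one feature and reveal its neighbors one at a time, so that the revealed maps always form an interval. Then (b) applies to each new position, and fewer than $2\ell_*$ positions are involved. For a switch, start by conditioning on the connection's own feature, which has probability $1/f$ and makes its position silent. ∎

A unit with too many weights in some region of feature space attracts more episodes from that region. The next lemma, proved in appendix A.2, shows that this feedback stays small.

**Lemma 2.** *Under the assumptions of Theorem 1, a given unit is regular at all times $0,\dots,p$ with probability $1-\exp(-f^{\Omega(1)})$.*

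### 4.3 Dependencies between binding units

The binding units are dependent because they see the same episodes. Given the sequence $X=(x^1,\dots,x^p)$, however, they are independent and identically distributed. It is therefore enough to control probabilities conditional on $X$.

Fix an episode $\mu$, a cue interval $V$ of $c$ maps, and an adjacent map $k$. Let $W$ be empty, or a window of episode $\mu$ that meets $V$. Let $\Psi$ be one of the following: the empty set, the set of features $x^\mu_{V\setminus W}$, or a single unit $z\ne x_k^\mu$ of map $k$.

Define $\pi(W,\Psi)$ as the probability, given $X$, that $W$ recruits a given unit during episode $\mu$ and that all connections from $\Psi$ to this unit exist and switch during other episodes. The recruitment condition is omitted if $W$ is empty. Put $\rho_\emptyset=1$ and otherwise $\rho_W=\rho$, taking the parameters from the phase of $\mu$.

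**Lemma 3.** *With probability $1-f^{-\Omega(1)}$ over $X$, uniformly for all these choices,*
$$\pi(W,\Psi)\le(1+o(1))\,\rho_W\,(r/2)^{|\Psi|}\qquad\text{and}\qquad\pi(W,\emptyset)\ge(1-o(1))\,\rho_W.$$

The proof is in appendix A.4.

### 4.4 Obtaining the lower bound

Condition on an $X$ for which Lemma 3 holds, and consider the step that retrieves $x_k^\mu$ from $x^\mu_V$. Exactly $\ell-c$ windows contain $V\cup\{k\}$. Call them *covering*, and call a unit *bound* if a covering window recruits it in episode $\mu$. Every bound unit is activated by the cue and has weight 1 to $x_k^\mu$.

Given that one window recruits a unit, another given window does so with probability at most $\eta$. A unit is therefore bound with probability at least
$$(1-\ell\eta)\sum_{W\text{ covering}}\pi(W,\emptyset)\ge(1-o(1))\,m/n.$$
For a rogue unit $z\ne x_k^\mu$, the probability of being bound and having weight 1 to $z$ is at most
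$$\sum_{W\text{ covering}}\pi(W,\{z\})\le(1+o(1))(m/n)(r/2).$$
Thus, given the set of bound units, each has weight 1 to $z$ independently, with probability at most $(1+o(1))r/2$.

An active unit that is not bound is *spurious*. Among the windows that meet $V$, it was recruited by none, by exactly one noncovering window, or by at least two. At most $2\ell$ windows meet $V$. For each $a\ge0$, at most two of the noncovering ones miss exactly $a$ maps of $V$. By Lemma 3, a unit is spurious with probability at most
$$(1+o(1))\Big[(r/2)^c+2\rho\sum_{a\ge0}(r/2)^a+4\ell^2\eta\rho\Big]=O(1/n).$$

Fix a small $\lambda>0$ and let $m_0=\lceil(1-\lambda)m\rceil$. By the Chernoff bounds, with probability $1-e^{-\Omega(m)}$ there are at least $m_0$ bound units and at most $\lambda m$ spurious ones. A rogue can then tie or beat the correct unit only if it has weight 1 to all but at most $\lambda m$ of the first $m_0$ bound units. This has probability at most
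$$\binom{m_0}{\lfloor\lambda m\rfloor}\big((1+o(1))\,r/2\big)^{(1-2\lambda)m}\le D^{-1-\beta/2}.$$
The inequality holds for small $\lambda$ because $(r/2)^m=D^{-1-\beta}$.

The candidate list is fixed by $X$ and has at most $D$ members, so the step fails with probability $f^{-\Omega(1)}$. The first error of progressive recall must occur at a step whose cue is correct, and there are at most $t=f^{o(1)}$ steps. A union bound completes the proof of Theorem 1. ∎

## 5 Upper Bound and Two Examples

Let $H$ be the entropy of an episode in bits. By (A1) and (A2), $H\ge\alpha t\log_2f$. The following converse is a standard use of Fano's inequality.

**Theorem 2.** *Assume (A1)–(A3). Suppose that a memory depends on the episodes only through binary weights on connections chosen independently of them, with $S$ connections on average. If each of $p$ episodes is retrieved from a given set of $o(t)$ features with probability $1-o(1)$, uniformly over the episodes, then $p\le(1+o(1))S/H$.*

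*Proof.* Condition throughout on the wiring and coins, which are independent of $X$. A cue has entropy $o(t\log_2f)=o(H)$. By Fano's inequality, an episode has entropy $o(H)$ given its cue and the weights. It therefore has entropy $o(H)$ given the weights alone. The weights have entropy at most $S$, so $pH\le S+o(pH)$. ∎

### 5.1 Independent Features

For independent, uniform features, $H=t\log_2f$. Taking $D=f$ in Theorem 1 removes the candidate lists.

**Corollary 1.** *Under (A3), for every fixed $r\in(0,1]$ and $\varepsilon>0$, the memory stores $(1-\varepsilon)S/H$ episodes with independent, uniform features, with the retrieval guarantee of Theorem 1.*

For example, a fully connected network with $n=f$ has $(t+1)f$ units and stores $(1-\varepsilon)f^2/\log_2f$ episodes.

### 5.2 Correlated Features

Suppose that the compatible values of each two consecutive maps form a $D$-regular bipartite graph. An episode starts at a uniform value and moves to a uniformly chosen neighbor in each successive map. The graphs are arbitrary, and the memory knows only $D$. Since the reversed walk also moves to uniform neighbors, (A1) and (A2) hold when $D\ge d$. The entropy is $H=\log_2f+(t-1)\log_2D$.

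Add a binary lateral connection between every two units in adjacent maps, and set it to 1 when they occur in the same episode. Take as candidates the units that have lateral weight 1 to the nearest cue. This list contains the correct unit and has at most $D$ members. There are $(t-1)f^2$ lateral connections, which is $o(S)$ if $n/f\to\infty$.

**Corollary 2.** *For all $\alpha,\varepsilon\in(0,1)$ there is $r_0>0$ such that the following holds under (A3), with $r\le r_0$ and $n/f\to\infty$. The memory stores $(1-\varepsilon)S'/H$ random-walk episodes, where $S'$ includes the lateral connections, with the retrieval guarantee of Theorem 1.*

By Theorem 2, both corollaries are optimal up to $\varepsilon$. With $D=f^{1/10}$, for instance, the network holds nearly ten times as many episodes as any memory of its size could hold if the features were independent.

## 6 Retrieval from Arbitrary Cues

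So far the cue has consisted of consecutive features. A small *index layer* removes this restriction.

**Theorem 3.** *In Theorem 1, add $n'=\lceil\varepsilon rn\rceil$ fully connected units, that is, $(\varepsilon+o(1))S$ synapses. These units can learn in one shot so that, for a constant $C$, each episode is retrieved from its features in any given set of at least $C\ln f$ maps, with probability $1-f^{-\Omega(1)}$.*

*Proof.* Each episode recruits each index unit independently with probability $\rho'=8\ln f/n'$. Since $p=\Theta(nf/\ln f)$, there is a constant $\Lambda\ge1$ with $p\rho'/f\le\Lambda$. Let $\Gamma=\lceil6\Lambda\rceil$. Divide the first $\Gamma c$ maps, the *seed region*, into intervals $V_0,\dots,V_{\Gamma-1}$ of length $c$. A unit recruited by episode $\mu$ sets to 1 its weights to the features of $x^\mu$ in $V_{\mu\bmod\Gamma}$ and to those outside the seed region.

For large $C$, the cue contains $N=\lceil e^{2\Lambda}\ln(nf)\rceil$ features outside the seed region. Activate the index units that have weight 1 to all $N$ of them. All units recruited by $\mu$ become active, and they number at least $4\ln f$ with probability at least $1-1/f$.

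Now condition on $x^\mu$ and consider a unit that $\mu$ did not recruit. By (A2), another episode switches any given $a\ge1$ of its $N$ cue connections with probability at most $(\rho'/f)d^{-(a-1)}$. Lemma A.1 with $\zeta=d^{-1/3}$ shows that the unit is active with probability at most $2(1-e^{-2\Lambda})^N\le2/(nf)$. With probability at least $1-2/f$, no such unit is active.

Let $z$ be a unit in the seed region other than the $c$ features that $\mu$ wrote there. The number of episodes that contain $z$ and use its interval is binomial with mean $(1+o(1))p/(\Gamma f)=f^{\Omega(1)}$. It is at most $2p/(\Gamma f)$ for all $z$, except with probability $\exp(-f^{\Omega(1)})$. Given such an $X$, the units recruited by $\mu$ have weight 1 to $z$ independently, each with probability at most $2\Lambda/\Gamma\le1/3$. If there are at least $4\ln f$ of them, all do so with probability at most $f^{-4}$.

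By a union bound over $z$, the seed units that receive input from every active index unit are exactly the features of $x^\mu$ in $V_{\mu\bmod\Gamma}$. These start progressive recall. ∎

## 7 Discussion

### 7.1 Where the Extra Capacity Comes From

The calculation of section 4.1 has an informal reading. Take $r=1$ and a current density $\sigma$. In the final memory, where half of the weights are 1, a bound window conveys $\ell\ln2$ nats. Of these, $\ell\kappa$ are spent on identifying the selected unit, which is why the windows must overlap. Only $(1-2\sigma)\ell$ weights switch. By equation 2, each switch thus contributes $\log_2\frac{1-\sigma}{1/2-\sigma}$ bits, and
$$\int_0^{1/2}\log_2\frac{1-\sigma}{1/2-\sigma}\,d\sigma=1.$$
Selection has to become stronger as the memory fills. Shortening the windows achieves this with a fixed number of binding units. Because $c$ stays the same, retrieval does not need to know the age of an episode.

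### 7.2 Limitations

The results are asymptotic, and no claim is made for networks of biological size. The constant $r_0$ supplied by the proof is extremely small. Cues must be correct, feature values must be equally frequent, and storage uses a global schedule. The guarantee holds for each given episode, and hence for almost all of them, but it is not proved for all simultaneously. For general sources satisfying (A1) and (A2), Theorem 1 approaches the entropy bound only when inexpensive lists with $t\log_2D\sim H$ are available.

## 8 Related Work

### 8.1 Binary Associative Memories

The architecture, the simple recall step, and the restriction of binding to units connected to all the bound features are due to Moll and Miikkulainen (1997). Progressive recall goes back to Gardner-Medwin (1976). Sommer and Palm (1998) studied iterative retrieval in the Willshaw model, and Gripon et al. (2016) proved retrieval thresholds for several sparse memories.

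Values above $\ln2$ are known under other measures of cost. A compressed Willshaw matrix can hold one bit per bit of computer memory (Knoblauch 2003), and pruning raises the information per remaining synapse (Knoblauch et al. 2010). Here every synapse available to learning is counted. Memories with one hidden unit per pattern can also use synapses efficiently (Baum et al. 1988), but they cannot hold more patterns than units. Sa-Couto and Wichert (2023) used competitive learning to bring codes for real data close to the performance of random codes.

### 8.2 Coding and Hashing

Choosing a representation that agrees with the bits already written is the principle of write-once memory codes (Rivest and Shamir 1982). The closest precursor of the recruitment rule is the Bloom filter of Lumetta and Mitzenmacher (2007), which chooses among groups of hash functions so as to set few new bits. They and Schmitz et al. (2025) reported modest gains in simulation. Storing only enough information to select a value from a list is the binning idea of Slepian and Wolf (1973). The new elements here are the shrinking windows, which let threshold recall benefit fully from such choices, and the proof that the resulting network approaches the entropy bound.

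## 9 Future Work

Two questions stand out. The first is whether correlated episodes really require sparse connectivity. In the proof, sparseness shortens the windows and thereby damps the feedback in recruitment. The second is whether the entropy bound can be approached when some features are much more predictable than others. This would seem to require binding each feature to a number of units that depends on how surprising it is.

## 10 Conclusion

A convergence zone is free to choose its own code for an experience. Choosing units that already respond to the experience brings a one-shot Hebbian memory arbitrarily close to one bit per binary synapse. Under the stated conditions on size and connectivity, this holds for independent features and for random-walk correlations, and no memory with binary weights can do asymptotically better.

## A Probability Theory Background and Proofs

### A.1 Bounds

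Besides the Chernoff bounds for binomial variables, two inequalities are used.

A sum of independent variables with ranges $[0,a_z]$ deviates from its mean by $y$ or more with probability at most $2\exp(-2y^2/\sum_za_z^2)$ (Hoeffding 1963).

Suppose that a martingale has increments bounded by $a$ in absolute value, and that their conditional variances sum to at most $v$. Then it ever deviates from its initial value by $y$ or more with probability at most $2\exp(-y^2/(2v+2ay))$ (Freedman 1975).

### A.2 The weight martingale

The proof of Lemma 2 follows the differential equation method (Wormald 1995).

Since $\sum_z\nu(z)^2\le1/d$, Hoeffding's inequality gives the bound on all $A_\nu$, except with probability $\exp(-\Omega(d^{1/3}))$. For $r=1$ that bound is automatic. Fix such a wiring and put
$$Q_\nu(\tau)=\frac{U_\nu(\tau)}{r(1-s_\tau)},\qquad\Delta_\tau=\max\Big(\delta_0,\ \max_{v\le\tau,\,k,\,\nu}|Q_\nu(v)-1|\Big).$$
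Then $\Delta_0=\delta_0$. Stop all processes when $\Delta_\tau$ first exceeds $d^{-1/5}$.

Until then, Lemma 1(c) shows that $U_\nu(\tau)$ has conditional mean $U_\nu(\tau-1)\big(1-(1\pm4\ell_*\xi)h_\tau\big)$, with $\xi=9K(\delta_0+\chi\Delta_{\tau-1})$. Since $1-s_\tau=(1-s_{\tau-1})(1-h_\tau)$, the drift of $Q_\nu$ at step $\tau$ is at most $5\ell_*\xi h_\tau$ in absolute value.

An episode switches at most one connection from each map, so $U_\nu$ drops by at most $1/d$. Its expected drop is $O(h_\tau)$. The martingale part of $Q_\nu$ therefore has increments $O(1/d)$ and total conditional variance $O(1/d)$. By Freedman's inequality and a union bound, all these martingales stay within $\delta_0$ of zero, except with probability $\exp(-\Omega(d^{1/3}))$.

On that event, up to and including the stopping time,
$$\Delta_\tau\le(2+45K\ell_*)\delta_0+45K\chi\ell_*\sum_{v\le\tau}h_v\Delta_{v-1}.$$
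By induction and $\sum h_v<1$,
$$\Delta_\tau\le(2+45K\ell_*)\,\delta_0\,e^{45K\chi\ell_*}.$$
If $\chi=0$, the exponential is 1. If $\chi=1$, then $r\le r_0$ gives
$$\ell_*\le\frac{\ln n}{\ln(1/r)}\le\frac{\ln d}{\alpha^2\ln(1/r)}\le\frac{\ln d}{540K},$$
and the exponential is at most $d^{1/12}$. In both cases $\Delta_\tau=O(d^{-1/4}\ln f)<d^{-1/5}$, so the processes never stop. ∎

### A.3 Comparison with independent switching

**Lemma A.1.** *Let $\emptyset=Y_0\subseteq\dots\subseteq Y_p$ be an adapted sequence of subsets of an $N$-element set. Let $0<\zeta\le1/(2N)$, and let $0\le h_{e,\tau}\le h_\tau\le\zeta^3$ be numbers with $\sum_\tau h_\tau\le\Lambda$. Suppose that, given the past,*

*(i) each $e\notin Y_{\tau-1}$ enters at time $\tau$ with probability at most $(1+\zeta^3)h_{e,\tau}$;*

*(ii) for each set $I$ of two or more such elements, all of $I$ enters at time $\tau$ with probability at most $h_\tau\zeta^{3(|I|-1)}$.*

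*Let $Y^*$ contain each $e$ independently with probability $1-(1-\zeta)\prod_\tau(1-h_{e,\tau})$. Then every increasing $F\ge0$ satisfies $\mathrm EF(Y_p)\le e^{4\Lambda N^2\zeta}\,\mathrm EF(Y^*)$.*

*Proof.* Let $Z_\tau$ contain each $e$ independently with probability $1-(1-\zeta)\prod_{v>\tau}(1-h_{e,v})$, and put $G_\tau(A)=\mathrm EF(A\cup Z_\tau)$. The extra probability $\zeta$ is the sprinkling device of percolation theory. Conditioning on $I\subseteq Z_\tau$ gives
$$G_\tau(A\cup I)\le\zeta^{-|I|}G_\tau(A).$$
Let $A=Y_{\tau-1}$, and for $e\notin A$ let $g_e=G_\tau(A\cup\{e\})-G_\tau(A)$. Then $0\le g_e\le G_\tau(A)/\zeta$. Counting only the gains from single arrivals in the independent process,
$$G_{\tau-1}(A)\ge G_\tau(A)+(1-N\zeta^3)\sum_eh_{e,\tau}\,g_e.$$
By (i) and (ii), the conditional mean of $G_\tau(Y_\tau)$ is at most
$$G_\tau(A)+(1+\zeta^3)\sum_eh_{e,\tau}\,g_e+h_\tau G_\tau(A)\sum_{a\ge2}N^a\zeta^{2a-3}.$$
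This exceeds $G_{\tau-1}(A)$ by at most $(2N^2\zeta^2+2N^2\zeta)h_\tau G_\tau(A)\le4N^2\zeta h_\tau G_{\tau-1}(A)$. Iterate, and use $F\le G_p$ and $G_0(\emptyset)=\mathrm EF(Y^*)$. ∎

### A.4 Proof of Lemma 3

Write $\pi=\pi(W,\Psi)$ and $\pi^*=\rho_W(r/2)^{|\Psi|}$, so that $\pi^*\ge f^{-O(1)}$. For $\Psi=\{z\}$, set $\pi=0$ when $z=x_k^\mu$. The proof bounds the moments of $\pi$.

**Excluding near-duplicates.** Let $\mathcal E$ be the event that no other episode agrees with $x^\mu$ in $b$ or more of the maps within distance $\ell_*$ of $V$. Revealing features from left to right and using (A2),
$$\mathrm P(\mathcal E^c)\le p\,(3\ell_*/d)^b\le n^{-2}$$
for a large constant $b$. Fix $M\le\lceil\ln^3f\rceil$ distinct binding units. By conditional independence, $\mathrm E[\pi^M\mathbf 1_{\mathcal E}]$ is the probability that $\mathcal E$ holds and that the event defining $\pi$ occurs for all $M$ units.

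**The tagged connections.** Condition on $x^\mu$, on the wiring, and on all coins and background states used in episode $\mu$. The transmission coins are represented as uniform variables. Tag the existing connections between the $M$ units and the features in $\Phi=x^\mu_W\cup\Psi$. There are $N=O(\ln^4f)$ of them. Give those from $x_W^\mu$ the deadline $\mu-1$ and those from $\Psi$ the deadline $p$.

A tagged connection enters $Y$ at time $\tau\ne\mu$ if it switches then and three further conditions hold: its deadline has not passed, all $M$ units are regular at time $\tau-1$, and $x^\tau$ contains at most $b$ features of $\Phi$. Set $h_{e,\tau}=h_\tau$ for $\tau\ne\mu$ up to the deadline of $e$, and $h_{e,\tau}=0$ otherwise.

For $\tau\ne\mu$, episode $\tau$ and its coins are independent of the conditioning and of the past. Lemma 1(c) therefore gives condition (i) of Lemma A.1 with $\zeta=f^{-\gamma}$, for any sufficiently small constant $\gamma>0$.

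**Simultaneous switches.** Let a set $I$ of at least two tagged connections of weight 0 involve $u$ binding units and $v$ features. It can enter only if $v\le b$ and the features lie in distinct maps. Pick one connection of $I$, between unit $j$ and map $k'$. For $I$ to enter, the episode must contain all $v$ features and some window containing $k'$ must recruit $j$.

Fix this window and a qualifying sequence of states. Reveal the features outward from $k'$, first within the window and then beyond it. Each of the other $v-1$ prescribed features has conditional probability at most $1/d$. Within the window, this factor replaces a nominal state probability of at least $r/(2K)$. The remaining positions of the window are covered by Lemma 1(b). Summing over states and windows and using equation 4 gives at most $2h_\tau(2K/(rd))^{v-1}$.

Each of the other $u-1$ units also needs one of $\ell$ independent recruitment coins to succeed. Thus $I$ enters with probability at most
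$$2h_\tau\Big(\frac{2K}{rd}\Big)^{v-1}(\ell\eta)^{u-1}.$$
Decrease $\gamma$ so that $4K/(rd)\le\zeta^3$ and, in every phase, $2\ell\eta\le\zeta^{3b}$. Since $(u,v)\ne(1,1)$ and $|I|-1\le(v-1)+b(u-1)$, condition (ii) follows.

**The moment bound.** Let $q=(1+9Kd^{-1/5})\sigma/s_{\mu-1}$, or $q=0$ in phase 0. Let $F(Y)$ be the indicator that the following holds for each of the $M$ units: all connections from $\Psi$ exist and lie in $Y$, and $W$, if nonempty, recruits the unit when the weights in $W$ are given by $Y$ and transmit with probability $q$. This function is increasing. If $\mathcal E$ holds and the units are always regular, then by Lemma 1(a) the original events imply $F(Y_p)=1$.

Apply Lemma A.1, and then average over the wiring and the randomness of episode $\mu$. Under $Y^*$, the units and their connections are independent. Each position of $W$ is nonmissing with probability $r$. It is then excited with probability at most $\sigma(1+O(\zeta))$, because a connection with deadline $\mu-1$ lies in $Y^*$ with probability at most $s_{\mu-1}+\zeta$. Each connection from $\Psi$ exists and lies in $Y^*$ with probability at most $r(1/2+\zeta)$.

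Multiplying $\sigma$ by $1+y$, with $y\ge0$, multiplies $\mathrm P(B_\ell\ge\theta)$ by at most $(1+y)^\ell$. Hence $\mathrm EF(Y^*)\le\big((1+O(\ell_*\zeta))\pi^*\big)^M$. By Lemma 2, some unit is irregular with probability at most $M\exp(-f^{\Omega(1)})$, which is much smaller than $(\pi^*)^M/f$. Therefore
$$\mathrm E[\pi^M\mathbf 1_{\mathcal E}]\le\big(1+f^{-\Omega(1)}\big)(\pi^*)^M.\tag{6}$$

**The two estimates.** With $M=\lceil\ln^3f\rceil$, Markov's inequality shows that $\mathcal E$ and $\pi>(1+1/\ln f)\pi^*$ both hold with probability $e^{-\Omega(\ln^2f)}$. A union bound over the $O(f\ln f)$ choices of $(W,\Psi)$ gives the upper estimate.

For the lower estimate, let $W$ be nonempty and put $Z=\pi(W,\emptyset)\mathbf 1_{\mathcal E}/\rho$. Lemmas 1(c) and 2, together with $\mathrm P(\mathcal E^c)\le n^{-2}$ and $\rho=\Theta(1/n)$, give $\mathrm EZ\ge1-f^{-\Omega(1)}$. Equation 6 with $M=2$ gives $\mathrm EZ^2\le1+f^{-\Omega(1)}$. Thus $\mathrm E(Z-1)^2\le f^{-\Omega(1)}$, and $Z\ge1-1/\ln f$ for all $O(\ln f)$ windows with probability $1-f^{-\Omega(1)}$. ∎
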